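\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{The Breakdown Point of the Probability Flow ODE Sampler under Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $T$ steps, the probability flow ODE sampler has total variation error $O(k/T)$, up to logarithms, when the support of the target has intrinsic dimension $k$. We ask what remains of this guarantee when a fraction $\eps$ of the target consists of arbitrary outliers in $\mathbb{R}^d$ and the scores are exact. We prove that the error is at most $k/T+\eps k+\eps d^{1/4}/T$, up to logarithms, and that the last term cannot be improved. Once $\eps$ exceeds a constant multiple of $T/d^{1/4}$, the outliers can be placed so that $99\%$ of the generated samples are outliers, even when the rest of the target is a single point. For fixed $k$, the breakdown point of the sampler is therefore $T/d^{1/4}$, up to logarithms. One random shift of the noise schedule removes the dimension-dependent term.
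\end{abstract}

\setcounter{tocdepth}{2}\tableofcontents

\section{Introduction}

A diffusion model generates data by undoing a forward process $X_0\to X_1\to\cdots\to X_T$ that turns a sample $X_0\sim\pd$ in $\mathbb{R}^d$ into Gaussian noise. The reverse process $Y_T\to\cdots\to Y_1$ is steered by the score functions $\nabla\log p_{X_t}$. It may be stochastic, as in DDPM \citep{ho}, or deterministic, as in the probability flow ODE sampler, also called DDIM \citep{ddim,sde}.

For general targets and exact scores, the deterministic sampler has total variation (TV) error $\widetilde O(d/T)$ \citep{lwcc}. Following the analysis of DDPM by \citet{liyan}, both \citet{ty} and \citet{lhc} replaced $d$ by an intrinsic dimension $k$, defined through the covering number of the support of $\pd$. The sampler needs no knowledge of $k$ to achieve this rate.

The support, however, is a fragile object. If a small fraction $\eps$ of the data is corrupted, the intrinsic dimension of the support can jump from $k$ to $d$, and the guarantee returns to $d/T$. One might regard this as a defect of the definition. The target has moved by only $\eps$ in TV distance, the scores are still exact, and the continuous-time flow still produces outliers with probability $\eps$. It is tempting to conclude that the sampler can at worst mishandle the outliers themselves. This paper asks whether that is so: \emph{how large a fraction of outliers can the adaptivity of the probability flow ODE sampler survive?}

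\paragraph{Our contributions.}
For fixed $k$, the answer is $T/d^{1/4}$, up to logarithmic factors. We prove the upper bound
\[
\TV(p_{X_1},p_{Y_1})=\widetilde O\Big(\frac kT+\eps k+\frac{\eps d^{1/4}}{T}\Big)
\]
for arbitrary bounded outliers, and we construct outliers that attain the last term. Above the threshold, they capture almost every trajectory, so the failure is also visible in Wasserstein distance. It is caused by time discretization alone. The construction exploits the exact position of the noise levels, and we show that this is unavoidable: after a random shift of the schedule, the last term disappears. Section~\ref{sec:main} compares these results with earlier work.

\section{Set-up}

\paragraph{Forward process.}
Given $\beta_t\in(0,1)$, let $\alpha_t=1-\beta_t$ and $\overline\alpha_t=\prod_{i\le t}\alpha_i$. Then $X_t$ has the law of $\sqrt{\overline\alpha_t}X_0+\sqrt{1-\overline\alpha_t}Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_0\sim\pd$. We describe the schedule by its signal-to-noise levels and relative step sizes,
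\[
\lambda_t\coloneqq\sqrt{\overline\alpha_t/(1-\overline\alpha_t)},\qquad h_t\coloneqq\lambda_{t-1}/\lambda_t-1 .
\]

\paragraph{Outliers.}
As in the contamination model of \citet{huber}, the target is
\begin{equation}\label{eq:huber}
\pd=(1-\eps)\mu_0+\eps\mu_1,\qquad 0\le\eps\le 1/2 .
\end{equation}
We call $\mu_0$ the clean distribution and $\mu_1$ the outlier distribution.

\paragraph{Probability flow ODE.}
Let $s_t^\star=\nabla\log p_{X_t}$ be the exact score for the whole target \eqref{eq:huber}. The sampler draws $Y_T\sim\mathcal N(0,I_d)$ and, for $t=T,\dots,2$, sets
\begin{equation}\label{eq:ddim}
Y_{t-1}=\frac{Y_t+\eta_t^\star s_t^\star(Y_t)}{\sqrt{\alpha_t}},\qquad
\eta_t^\star=1-\overline\alpha_t-\sqrt{(1-\overline\alpha_t)(\alpha_t-\overline\alpha_t)} .
\end{equation}
These are the coefficients of \citet{ddim}, which \citet{ty} also use.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm, $\gamma$ for $\mathcal N(0,I_d)$, $\phi_\#q$ for the image of $q$ under $\phi$, and $W_1$ for the Wasserstein distance. The Ornstein--Uhlenbeck generator is $\cA=\Delta-z^\top\nabla$. We put $\Lambda=\log T$. Constants $c,C>0$ depend only on the constants in the two assumptions below and may change from line to line. The symbol $\poly$ stands for a quantity bounded by $T^C$. Throughout, $T$ is sufficiently large given these constants.

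\section{Main results}\label{sec:main}

Our first assumption says that all scales are polynomial in $T$ and that the steps have comparable sizes.

\begin{assumption}\label{as:scale}
There are constants $c_R,c_d,C_h\ge1$ such that $\pd$ is supported in the ball of radius $T^{c_R}$ about the origin, $d\le T^{c_d}$, and
\[
\frac{\log T}{C_hT}\le h_t\le\frac{C_h\log T}{T}\quad(2\le t\le T),\qquad
\lambda_T\le T^{-c_R-c_d-11},\qquad \lambda_1\ge T^{c_d+11}.
\]
\end{assumption}

In particular $\lambda_1\le T^{C_h}$. The assumption allows geometric sequences $(\lambda_t)$. It also allows the schedule of \citet{ty}, namely $\beta_1=T^{-c_0}$ and $\beta_{t+1}=\theta\min\{\beta_1(1+\theta)^t,1\}$ with $\theta=c_1\Lambda/T$, when $c_0$ and $c_1/c_0$ are large. Indeed, $(1+h_t)^2-1=\beta_t/(\alpha_t-\overline\alpha_t)$. This ratio is at most $8\theta$ by their Lemma~5, which also bounds $\overline\alpha_T$. It is at least $\theta/(1+\theta)$ because $1-\overline\alpha_t\le\min\{\beta_1(1+\theta)^t,1\}$.

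The second assumption is the usual definition of intrinsic dimension, imposed on the clean part only.

\begin{assumption}\label{as:dim}
For some $k\ge1$ and a constant $C_{\mathsf{cover}}$, the support $\mathcal X$ of $\mu_0$ can be covered by $\exp(C_{\mathsf{cover}}k\log T)$ balls of radius $T^{-C_h-c_d-1}$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:scale} and~\ref{as:dim}, the sampler \eqref{eq:ddim} satisfies
\begin{equation}\label{eq:upper}
\TV(p_{X_1},p_{Y_1})\le C\,\frac{k\log^3T}{T}+C\eps\Big(k+\frac{d^{1/4}}{T}\Big)\log^7T .
\end{equation}
\end{theorem}

The term $\eps d^{1/4}/T$ is already needed for the simplest clean distribution.

\begin{theorem}\label{thm:lower}
Fix $d$ and any schedule obeying Assumption~\ref{as:scale}, and let $\mu_0$ be the point mass at the origin. In each case below, the conclusion holds for some $\mu_1$ with finite support in $\{1\le\|x\|\le2\}$.
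\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$. If $T\ge C_\delta$ and $\eps\ge C_\delta T/d^{1/4}$, where $C_\delta$ may also depend on $\delta$, then
\[
P_{\mathsf{out}}\coloneqq\PP\big(\mathsf{dist}(Y_1,\mathsf{supp}\,\mu_1)\le T^{-9}\big)\ge1-\delta .
\]
\item[(b)] If $d\ge CT^4$ and $\eps\ge d^{-1/4}$, then
\[
\min\big\{\TV(p_{X_1},p_{Y_1}),\,W_1(p_{X_1},p_{Y_1})\big\}\ge c\min\Big\{1,\frac{\eps d^{1/4}}{T}\Big\}.
\]
\end{enumerate}
\end{theorem}

These outliers are tailored to the schedule. Hiding one real number is enough to defeat them.

\begin{theorem}\label{thm:shift}
Suppose Assumptions~\ref{as:scale} and~\ref{as:dim} hold. Draw $\zeta$ uniformly from $[0,\Lambda/T]$, replace $\lambda_t$ by $e^{-\zeta}\lambda_t$ for every $t\ge2$, and run \eqref{eq:ddim} on the resulting schedule. Then
\[
\E_\zeta\,\TV(p_{X_1},p_{Y_1\mid\zeta})\le Ck\Big(\frac1T+\eps\Big)\log^3T .
\]
\end{theorem}

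Theorems~\ref{thm:upper} and~\ref{thm:shift} are proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. We first record what they imply.

\begin{itemize}
\item \textit{The breakdown point.} Suppose $k\log^3T\ll T\le d^{1/4}/k$. The sampler is accurate for every $\mu_1$ if $\eps\ll T/(d^{1/4}\log^7T)$, and it fails for some $\mu_1$ if $\eps\gg T/d^{1/4}$. Since $c_d$ is arbitrary, a fraction as small as any fixed inverse power of $T$ can take over the output.
\item \textit{Sharpness in the ambient dimension.} If either hypothesis of Theorem~\ref{thm:lower}(b) fails, then $\eps d^{1/4}/T\le C\eps+1/T$, which the other terms of \eqref{eq:upper} absorb up to logarithms. So the dimension-dependent term is optimal, up to logarithms, whenever it matters. We do not know whether the factor $k$ in $\eps k$ is necessary.
\item \textit{Why $d^{1/4}$.} An outlier at distance $R$ from the clean set, in units of the noise, raises the squared residual by about $R^2$. It can be confused with clean data only while $R^2\lesssim\sqrt d$. Outliers at that distance can separate from the clean data within a window of relative width $1/R$, but no faster. A step that starts inside the window applies their brief pull for a time $1/T$, and so overstates it by the factor $R/T$.
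\end{itemize}

We now turn to earlier work. To our knowledge, the best previous guarantee for \eqref{eq:ddim} over the class \eqref{eq:huber} is $\widetilde O(d/T)$, obtained by applying \citet{ty} or \citet{lhc} to the whole support. For stochastic samplers, \citet{ab} and \citet{wain} replace covering numbers by information-theoretic quantities. Outliers can contribute order $\eps d$ to the mutual information between data and noisy data, so a bound linear in that information does not reveal the scale $\eps d^{1/4}$. The closest result in spirit is due to \citet{lcw}. They treat DDPM on targets within TV distance $\eps$ of an isotropic Gaussian mixture and pay an additive $\widetilde O(\sqrt{d\eps})$. The counterexamples of \citet{lwcc} and \citet{zhou} rely on inexact scores, and the backdoor attack of \citet{chou} alters training and requires a trigger in the seed. In Theorem~\ref{thm:lower} the score is exact and the seed is an ordinary Gaussian vector.

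Several of our ingredients have known origins. Lemma~\ref{lem:step} adapts the Jensen and log-determinant argument of \citet[Lemma~3]{ty}; see also \citet{off} for the global invertibility of the exact update. Lemma~\ref{lem:clean} is a discrete form of the covariance estimate used by \citet{benton}. The outliers in Theorem~\ref{thm:lower} form a random energy model \citep{derrida} at its critical point, a transition studied for diffusion models by \citet{biroli}. Their scaling is that of the random polytopes with which \citet{nazarov} matched the $d^{1/4}$ bound of \citet{ball} on the Gaussian perimeter of convex sets. Polynomial approximation in time appears, for a different purpose, in \citet{gcs}. Random grids were used by \citet{adr} to compare sums with integrals.

\section{Proof of Theorems~\ref{thm:upper} and~\ref{thm:shift}}\label{sec:upper}

We may assume $k\le T$, since otherwise both bounds are trivial. Let $\overline h=C\Lambda/T$ be an upper bound on all step sizes, with or without the shift. We compare the sampler with the \emph{clean} marginals, and charge the effect of the outliers to one monotone function whose total decrease is at most $2\eps$.

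\subsection{Step 1: preliminaries}

Let $r_t=\log\lambda_t$. For $r\le r_1+2$, let $p_r$ and $q_r$ be the densities of $e^rX+Z$ when $X\sim\pd$ and $X\sim\mu_0$, respectively. Under the prior $\pd$, the posterior mean and covariance of $e^rX$ given $e^rX+Z=u$ are
\[
m_r(u)=u+\nabla\log p_r(u),\qquad\Sigma_r(u)=\nabla m_r(u)\succeq0 .
\]
Define $m_r^0$ and $\Sigma_r^0$ in the same way from $q_r$. In terms of $V_t=Y_t/\sqrt{1-\overline\alpha_t}$, the update \eqref{eq:ddim} reads
\begin{equation}\label{eq:V}
V_{t-1}=\phi_t(V_t),\qquad\phi_t(u)\coloneqq u+h_tm_{r_t}(u).
\end{equation}
Since $V_T\sim\mathcal N(0,(1+\lambda_T^2)I_d)$, Pinsker's inequality gives $\TV(p_{V_T},q_{r_T})\le\sqrt d\lambda_T^2+\lambda_TT^{c_R}\le T^{-10}$. Applying a map cannot increase TV distance, so for every $n$,
\begin{equation}\label{eq:tele}
\TV(p_{V_n},q_{r_n})\le T^{-10}+\sum_{t>n}\TV\big((\phi_t)_\#q_{r_t},q_{r_{t-1}}\big).
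\end{equation}

The outliers enter through the potential
\[
f_r\coloneqq\log\frac{p_r}{(1-\eps)q_r}\ge0,\qquad\nabla f_r=m_r-m_r^0,\qquad\nabla^2f_r=\Sigma_r-\Sigma_r^0 .
\]
Its first three derivatives are differences of posterior cumulants, hence uniformly bounded by $\poly$. From now on $X\sim\mu_0$ and $U_r=e^rX+Z$. Inside an expectation, a function with index $r$ is evaluated at $U_r$. Set
\[
\mathcal L_r\coloneqq\Delta+(\nabla\log q_r)^\top\nabla,\qquad
\cR(r)\coloneqq\E\big[|\mathcal L_rf_r|+\|\nabla f_r\|+\|\nabla^2f_r\|_\F\big].
\]

The next lemma is the source of the exponent $1/4$.

\begin{lemma}\label{lem:local}
Fix $D>0$, $r\le r_1+2$ and a prior $\nu\in\{\pd,\mu_0\}$. Given $(X,Z)$, draw $X'$ from the posterior under $\nu$ at the observation $U_r$, and let $\xi=e^r(X'-X)$. With probability at least $1-T^{-D}$,
\begin{equation}\label{eq:local}
\|\xi\|+|(Z-\xi)^\top\xi|\le M_0\coloneqq C_D(k+d^{1/4})\Lambda .
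\end{equation}
Moreover $\E\Tr\Sigma_r^0\le Ck\Lambda$, and with probability at least $1-T^{-D}$,
\begin{equation}\label{eq:local0}
\|e^rX-m_r^0(U_r)\|^2+\Tr\Sigma_r^0(U_r)\le C_Dk\Lambda .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:local}.\end{proof}

\subsection{Step 2: bounding the error of one step}

\begin{lemma}\label{lem:step}
For $2\le t\le T$,
\[
\TV\big((\phi_t)_\#q_{r_t},q_{r_{t-1}}\big)\le h_t\cR(r_t)+\mathcal C_t,\qquad
\mathcal C_t\coloneqq h_t^2\,\E\Tr\Sigma^0_{r_t}+\E\min\{1,h_t^2\|\Sigma^0_{r_t}\|_\F^2\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:step}.\end{proof}

The terms $\mathcal C_t$ do not involve the outliers, and they add up to the known rate.

\begin{lemma}\label{lem:clean}
We have $\sum_{t=2}^T\mathcal C_t\le Ck\Lambda^3/T$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:clean}.\end{proof}

Since $\TV(p_{r_1},q_{r_1})\le\eps$, these two lemmas and \eqref{eq:tele} give
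\begin{equation}\label{eq:reduce}
\TV(p_{X_1},p_{Y_1})\le\eps+\frac{Ck\Lambda^3}{T}+\sum_{t=2}^Th_t\cR(r_t).
\end{equation}

\subsection{Step 3: charging the outliers to a monotone function}

Define
\[
J(r)\coloneqq\E f_r,\qquad\cI(r)\coloneqq\E\|\nabla f_r\|^2,\qquad\Omega(r,\tau)\coloneqq\frac{J(r)-J(r+\tau)}{\tau}.
\]
Because $\E e^{f_r}=1/(1-\eps)$, Jensen's inequality gives $0\le J\le2\eps$. The first lemma of this step bounds $\cR$ by the slopes of $J$. It is essential that the bound is linear in them.

\begin{lemma}\label{lem:sobolev}
We have $J'=-\cI$, and hence $\int_{-\infty}^{r_1+2}\cI\le2\eps$. There is an integer $j_0\le C\Lambda$ such that, for all $r\le r_1$,
\[
\cR(r)\le C\Lambda^2\Big(k\eps+\sum_{j=0}^{j_0}\Omega(r,2^{-j})\Big)+T^{-10}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:sobolev}.\end{proof}

A monotone function could still be very steep at a grid point. The second lemma limits how steep $J$ can be.

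\begin{lemma}\label{lem:time}
There is $M$ with $1\le M\le C(k+d^{1/4})\Lambda$ such that, for all $r\le r_1$ and $2^{-j_0}\le\tau\le1/M$,
\[
\Omega(r,\tau)\le C\Lambda^2\,\Omega(r,1/M)+T^{-10}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:time}.\end{proof}

\subsection{Step 4: summing over the schedule}

We have $h_t\le2(r_{t-1}-r_t)\le2\overline h$. So the steps whose $r_t$ lies in a given interval of length $\tau$ satisfy $\sum h_t\le2(\tau+\overline h)$. Therefore, for $0<\tau\le1$,
\begin{equation}\label{eq:grid}
\sum_th_t\Omega(r_t,\tau)=\frac1\tau\int\cI(r)\sum_th_t\mathbf 1\{r-\tau\le r_t\le r\}\,\dd r\le4\eps\Big(1+\frac{\overline h}{\tau}\Big).
\end{equation}
Apply Lemma~\ref{lem:sobolev}. For $2^{-j}\ge1/M$ use \eqref{eq:grid} directly. For $2^{-j}<1/M$ use Lemma~\ref{lem:time}, followed by \eqref{eq:grid} with $\tau=1/M$. As $\sum_th_t\le C\Lambda$, we obtain
\[
\sum_th_t\cR(r_t)\le C\Lambda^3k\eps+C\Lambda^5\eps(1+\overline hM)+T^{-9}\le C\Lambda^7\eps\Big(k+\frac{d^{1/4}}T\Big)+T^{-9}.
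\]
Substituting this into \eqref{eq:reduce} proves Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:shift}, the derivation of \eqref{eq:reduce} applies to each shifted schedule, with $r_t-\zeta$ in place of $r_t$ for $t\ge2$. Let $\zeta_0=\Lambda/T$. By the lower bound on $h_t$, each real number lies in at most $C$ of the intervals $[r_t-\zeta_0,r_t]$. Hence, for every $\tau\in(0,1]$,
\[
\E_\zeta\sum_t\overline h\,\Omega(r_t-\zeta,\tau)=\frac{\overline h}{\zeta_0\tau}\int_0^\tau\sum_t\int_{r_t-\zeta_0}^{r_t}\cI(r+\tau')\,\dd r\,\dd\tau'\le C\eps .
\]
Lemma~\ref{lem:sobolev} now bounds the expectation of the last term of \eqref{eq:reduce} by $C\Lambda^3k\eps+T^{-9}$. This proves Theorem~\ref{thm:shift}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use two scaled copies of one random code. At one step, the first copy pushes the trajectory slightly toward its best-aligned codeword. At the next step, the second copy treats this unusual alignment as overwhelming evidence and captures the trajectory.

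\subsection{Step 1: constructing the outliers}

Let $\kappa\in(0,1/2]$ be a constant, chosen in Step~3, and set
\[
N=\lfloor e^{\kappa\sqrt d/2}\rfloor,\qquad R=\sqrt{2\log N},\qquad\text{so that}\quad\kappa\sqrt d/2\le R^2\le\kappa\sqrt d .
\]
In both parts of the theorem, taking the constant in the hypothesis large ensures $R\ge T$. Choose $n$ with $\lambda_{n-1}\le R<\lambda_{n-2}$, and write $h=h_n$ and $R'=R/(1+h)$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from the unit sphere. Let $\mu_1$ be uniform on the $2N$ points
\[
x_j=R\omega_j/\lambda_n,\qquad x_j'=R\omega_j/\lambda_{n-1}\qquad(1\le j\le N),
\]
whose norms lie in $[1,2]$. Call the code \emph{incoherent} if $|\omega_i^\top\omega_j|\le2\kappa/R$ for all $i\ne j$. Since $2\kappa/R\ge2R/\sqrt d$, Lemma~\ref{lem:facts}(iii) and a union bound show that this fails with probability at most $N^2e^{-2R^2}=e^{-R^2}$.

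Here $q_r=\gamma$, $m_r^0=0$ and $\Sigma_r^0=0$. With $\eps'=\eps/(2-2\eps)\in[\eps/2,\eps]$,
\begin{equation}\label{eq:L}
e^{f_{r_t}}=1+\eps'\big(L_{R\lambda_t/\lambda_n}+L_{R'\lambda_t/\lambda_n}\big),\qquad
L_v(z)\coloneqq\frac1N\sum_{j=1}^Ne^{v\omega_j^\top z-v^2/2}.
\end{equation}
Before step $n$, the sampler hardly notices the outliers.

\begin{lemma}\label{lem:quiet}
On average over the code, $\E\,\TV(p_{V_n},\gamma)\le C\kappa\eps+2T^{-10}$, with $C$ independent of $\kappa$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:quiet}.\end{proof}

\subsection{Step 2: capturing the trajectory}

For $z\in\mathbb R^d$, let $y_j=\omega_j^\top z$. The $j$-th terms of $L_R(z)$ and $L_{R'}(z)$, including the factor $1/N$, are
\begin{equation}\label{eq:w}
w_j=e^{R(y_j-R)},\qquad w_j'=w_j^{R'/R}e^{-(R-R')^2/2}.
\end{equation}
Let $w_{(1)}\ge w_{(2)}$ be the two largest $w_j$. For parameters $w_\star,B>0$, define
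\[
\mathcal G\coloneqq\Big\{z:\ \|z\|\le2\sqrt d,\quad w_{(2)}+w_\star\le w_{(1)}\le\tfrac1{10},\quad\sum_j(w_j+w_j')\le B\Big\}.
\]

\begin{lemma}\label{lem:capture}
There is a constant $A\ge1$, independent of $\kappa,w_\star,B$, with the following property. Suppose that the code is incoherent and
\begin{equation}\label{eq:cond}
Rw_\star\ge8\kappa B,\qquad\eps R^2w_\star\ge A(1+B)T .
\end{equation}
If $V_n\in\mathcal G$, then $Y_1$ is within distance $T^{-9}$ of one of the points $x_j'$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:capture}.\end{proof}

Let $Z\sim\gamma$ be independent of the code. Averaging over the code and using Lemmas~\ref{lem:quiet} and~\ref{lem:capture}, we see that under \eqref{eq:cond} some code satisfies
\begin{equation}\label{eq:Pout}
P_{\mathsf{out}}\ge\PP(Z\in\mathcal G)-C\kappa\eps-3T^{-10},
\end{equation}
where the probability on the right is over both $Z$ and the code.

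\subsection{Step 3: bounding the probability of capture}

By Chebyshev's inequality, $|\|Z\|^2-d|\le\sqrt d/\kappa$ with probability at least $1-2\kappa^2$. Call such values \emph{typical}. They have norm at most $2\sqrt d$, because $\kappa\sqrt d\ge R^2\ge T^2$. Given $Z$, the pairs $(w_j,w_j')$ are i.i.d.

\begin{lemma}\label{lem:weights}
Conditionally on any typical value of $Z$, we have $\E\sum_j(w_j+w_j')\le4$. On $[R^{-2},R^2]$, the conditional density of $w_j$ lies between $c_\star/(NRw^2)$ and $C_\star/(NRw^2)$, where $c_\star,C_\star>0$ are absolute constants.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:weights}.\end{proof}

\paragraph{Part (a).}
Take $w_\star=b_1/R$, where $0<b_1\le b_0/2$ are constants. Condition on a typical $Z$. For $R$ large, Lemma~\ref{lem:weights} bounds each of the four ways in which $Z\in\mathcal G$ can fail.
\begin{itemize}
\item The sum $\sum_j(w_j+w_j')$ exceeds $B$ with probability at most $4/B$.
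\item Some $w_j$ lies in $(1/10,B]$ with probability at most $10C_\star/R$.
\item All $w_j$ are below $b_0/R$ with probability at most $\exp(-c_\star/(2b_0))$.
\item Two indices $i\ne j$ satisfy $b_0/R\le w_i\le1/10$ and $w_i-w_\star\le w_j\le w_i$ with probability at most
\[
\int_{b_0/R}^\infty\frac{C_\star}{Rw^2}\cdot\frac{4C_\star w_\star}{Rw^2}\,\dd w=\frac{4C_\star^2b_1}{3b_0^3}.
\]
\end{itemize}
Choose $B$, $b_0$ and $b_1$, in this order, so that the first, third and fourth bounds are at most $\delta/8$. Next choose $\kappa\le b_1/(8B)$ so that $2\kappa^2$ and the term $C\kappa\eps$ in \eqref{eq:Pout} are at most $\delta/8$. Finally take $C_\delta$ large. Then $10C_\star/R$ and $3T^{-10}$ are at most $\delta/8$, and \eqref{eq:cond} holds because $\eps R^2w_\star\ge b_1\sqrt{\kappa/2}\,C_\delta T$. Now \eqref{eq:Pout} gives $P_{\mathsf{out}}\ge1-\delta$.

\paragraph{Part (b).}
The function $\min\{\|x\|,1\}$ is $1$-Lipschitz and takes values in $[0,1]$. Its mean is at least $P_{\mathsf{out}}-T^{-9}$ under $p_{Y_1}$, and at most $\eps+\sqrt d/\lambda_1$ under $p_{X_1}$. Hence
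\begin{equation}\label{eq:test}
\min\{\TV(p_{X_1},p_{Y_1}),W_1(p_{X_1},p_{Y_1})\}\ge P_{\mathsf{out}}-\eps-2T^{-9}.
\end{equation}
If $\eps d^{1/4}\ge C_{1/4}T$, part (a) with $\delta=1/4$ finishes the proof. Otherwise take $\kappa=1/2$, $B=33$ and $w_\star=A'T/(\eps R^2)$. Then $Rw_\star\ge A'/C_{1/4}$. So a large constant $A'$ ensures both \eqref{eq:cond} and $Rw_\star\ge4C_\star$. The hypotheses on $\eps$ and $d$ give $w_\star\le4A'T/d^{1/4}\le1/30$.

For each $j$, consider the event that $w_j\in[2w_\star,3w_\star]$, that $w_i\le w_\star$ for all $i\ne j$, and that $\sum_{i\ne j}(w_i+w_i')\le32$. These events are disjoint, and for typical $Z$ each implies $Z\in\mathcal G$. By conditional independence and Lemma~\ref{lem:weights},
\[
\PP(Z\in\mathcal G)\ge\frac12\cdot\frac{c_\star}{6Rw_\star}\Big(1-\frac18-\frac{C_\star}{Rw_\star}\Big)\ge\frac{c_\star\eps R}{20A'T}\ge\frac{c\,\eps d^{1/4}}T .
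\]
Since $d^{1/4}/T$ is at least a large constant and $\eps d^{1/4}\ge1$, the terms subtracted in \eqref{eq:Pout} and \eqref{eq:test} total at most half of this bound. The proof is complete.

\section{Discussion}

The adaptivity of the probability flow ODE sampler is not stable, uniformly in the dimension, under small TV perturbations of the target. Outliers of mass $\eps$ cost $\eps d^{1/4}/T$ in the worst case. This is far below the $d/T$ suggested by the dimension of the support, yet it lets a vanishing fraction of the target supply almost all of the samples.

Three questions remain. First, can the term $\eps k$ be reduced to $\eps$? Second, our outlier distribution has $\exp(\Theta(\sqrt d))$ atoms, so Theorem~\ref{thm:lower} concerns the sampler with population scores. It does not show that a network trained on a moderate data set can be attacked in this way. Third, the capture depends on a small displacement surviving from one step to the next. Fresh noise may erase that displacement, and we have not determined the breakdown point of DDPM.

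\appendix

\section{Proof of auxiliary lemmas}

We use the following coupling of two noise levels. For $0<\tau\le1$ and $W\sim\gamma$ independent of $(X,Z)$, let
\[
U'=e^{r+\tau}X+e^{-\tau}Z+\sqrt{1-e^{-2\tau}}\,W\sim q_{r+\tau}.
\]
Then $U_r-e^{-\tau}U'\sim\mathcal N(0,(1-e^{-2\tau})I_d)$ is independent of $(X,U')$. Substituting $Z=U_r-e^rX$ gives
\begin{equation}\label{eq:S}
S\coloneqq\frac{U'-\E[U'\mid U_r]}{2\sinh\tau}=\overline\xi+a_\tau W,\qquad
\overline\xi\coloneqq e^rX-m_r^0(U_r),\qquad a_\tau^2\coloneqq\frac1{e^{2\tau}-1}\le\frac1{2\tau}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

Put $a=e^rX$, $b=e^rX'$ and $Z'=Z-\xi=U_r-b$. Let $\widehat b$ be a nearest point to $b$ in $e^r\mathcal X$, chosen as a measurable function of $b$. Since $q_r\le2p_r$, Bayes' formula shows that the law of $(X',Z')$ is at most $2\,\nu\otimes\gamma$. Thus Gaussian tail bounds apply to $Z'$ as if it were independent of $b$, at the cost of a factor $2$.

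Let $K_0=C_D\sqrt{k\Lambda}\ge1$. With probability at least $1-T^{-D}$, the following hold for both $G=Z$ and $G=Z'$:
\begin{gather*}
\big|\|G\|^2-d\big|\le C_D\sqrt d\,\Lambda,\qquad|Z'^\top(b-\widehat b)|\le C_D\sqrt\Lambda\,\|b-\widehat b\|,\\
|G^\top(x-y)|\le K_0(\|x-y\|+1)\quad\text{for all }x,y\in e^r\mathcal X .
\end{gather*}
For the last bound, take a union bound over pairs of centers in the cover of Assumption~\ref{as:dim}. After scaling by $e^r$, the balls have radius at most $e^2T^{-c_d-1}$, while $\|G\|\le T^{c_d}$. So the added $1$ absorbs the error of moving $x$ and $y$ to centers.

Work on this event. Expanding $\|b-\widehat b\|^2\le\|b-a\|^2$ and using $b-a=Z-Z'$, we get
\[
\tfrac12\|\widehat b-a\|^2\le(Z-Z')^\top(\widehat b-a)\le2K_0(\|\widehat b-a\|+1).
\]
Hence $\|\widehat b-a\|\le5K_0$. Splitting $\xi=(b-\widehat b)+(\widehat b-a)$ now gives
\[
|Z'^\top\xi|\le C_D\sqrt\Lambda\,\|\xi\|+6K_0^2 .
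\]
Insert this into the identity $\|\xi\|^2=\|Z\|^2-\|Z'\|^2-2Z'^\top\xi$ to obtain $\|\xi\|^2\le C_D(\sqrt d+k)\Lambda$. The last two bounds prove \eqref{eq:local}.

If $\nu=\mu_0$, then $\widehat b=b$, so $\|\xi\|\le5K_0$ on the event. The left side of \eqref{eq:local0} equals $\E[\|\xi\|^2\mid X,Z]$. This is at most $25K_0^2$ plus $\poly$ times the conditional probability that the event fails. After enlarging $D$, taking expectations bounds $\E\Tr\Sigma_r^0$, and Markov's inequality gives \eqref{eq:local0}.

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

Drop the indices $t$ and $r=r_t$, and write $q'=q_{r_{t-1}}$. The map $\phi$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. By a change of variables,
\[
\TV(\phi_\#q,q')=\E(1-\varrho)_+\le\E\min\{1,(-\log\varrho)_+\},\qquad
\varrho(u)\coloneqq\frac{q'(\phi(u))}{q(u)}\det(I+h\Sigma(u)).
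\]
Given $U_r=u$, we have
\[
u-e^rX=-\nabla\log q-\overline\xi,\qquad\phi(u)-(1+h)e^rX=-\nabla\log q+h\nabla f-(1+h)\overline\xi,
\]
and $\overline\xi$ has conditional mean $0$ and covariance $\Sigma^0$. Jensen's inequality yields
\begin{align*}
\log\frac{q'(\phi(u))}{q(u)}&=\log\E\Big[e^{\frac12\|u-e^rX\|^2-\frac12\|\phi(u)-(1+h)e^rX\|^2}\Bigm|U_r=u\Big]\\
&\ge h\nabla f^\top\nabla\log q-\frac{h^2}2\|\nabla f\|^2-\Big(h+\frac{h^2}2\Big)\Tr\Sigma^0 .
\end{align*}
Since $\Sigma=\Sigma^0+\nabla^2f\succeq0$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
\[
\log\det(I+h\Sigma)\ge h\Tr\Sigma^0+h\Delta f-h^2\|\Sigma^0\|_\F^2-h^2\|\nabla^2f\|_\F^2 .
\]
Adding the two bounds gives
\[
-\log\varrho\le h|\mathcal Lf|+h^2\big(\|\nabla f\|^2+\|\nabla^2f\|_\F^2+\Tr\Sigma^0+\|\Sigma^0\|_\F^2\big).
\]
To conclude, use the subadditivity of $x\mapsto\min\{1,x\}$ and the bound $\min\{1,x^2\}\le x$ for $x\ge0$.

\subsection{Proof of Lemma~\ref{lem:clean}}\label{pf:clean}

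Let $E_t=\E\Tr\Sigma^0_{r_t}$. Lemma~\ref{lem:local} gives $E_t\le Ck\Lambda$, so $\sum_th_t^2E_t\le Ck\Lambda^3/T$.

For the other term, use \eqref{eq:S} with $r=r_t$ and $e^\tau=1+h_t$. Write $\Sigma=\Sigma_{r_t}^0$ and $b=a_\tau^{-2}\in[2h_t,3h_t]$. Given $U_r$, the best linear estimate of $\overline\xi$ from $S$ has mean squared error $\Tr\Sigma-\Tr[b\Sigma^2(I+b\Sigma)^{-1}]$. The best estimate of $e^rX$ from $(U_r,U')$ depends on $U'$ alone and has mean squared error $(1+h_t)^{-2}E_{t-1}$. Therefore
\[
\E\Tr[b\Sigma^2(I+b\Sigma)^{-1}]\le E_t-E_{t-1}+2h_tE_{t-1}.
\]
By distinguishing whether $h_t\Sigma$ has an eigenvalue above $1$, we also have
\[
\min\{1,h_t^2\|\Sigma\|_\F^2\}\le4\Tr[h_t^2\Sigma^2(I+3h_t\Sigma)^{-1}]\le2\overline h\,\Tr[b\Sigma^2(I+b\Sigma)^{-1}].
\]
Taking expectations and summing gives at most $2\overline h(E_T+2\sum_th_tE_{t-1})\le Ck\Lambda^3/T$.

\subsection{Proof of Lemma~\ref{lem:sobolev}}\label{pf:sobolev}

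\paragraph{A representation of $f_r$.}
Let $K_\tau g(u)=\E[g(U')\mid U_r=u]$. Both $p_r$ and $q_r$ solve $-\partial_rp=\Delta p+\mathrm{div}(up)$. Taking logarithms and subtracting gives
\[
\partial_rf_r+\Delta f_r+(u+2\nabla\log q_r)^\top\nabla f_r=-\|\nabla f_r\|^2 .
\]
The spatial operator on the left generates the time reversal of the Ornstein--Uhlenbeck process with marginals $q_r$ \citep{hp}. Its drift $2m_r^0(u)-u$ is Lipschitz, and its transition operator from $r$ to $r+\tau$ is $K_\tau$. Since $\nabla f$ is bounded, It\^o's formula gives, for $0<\tau_1\le1$,
\begin{equation}\label{eq:duhamel}
f_r=K_{\tau_1}f_{r+\tau_1}+\int_0^{\tau_1}K_\tau\big(\|\nabla f_{r+\tau}\|^2\big)\,\dd\tau .
\end{equation}
Taking expectations shows that $J'=-\cI$.

\paragraph{Derivatives of $K_\tau$.}
Given $U_r=u$, the density of $U'$ at $v$ is proportional to $\exp(u^\top v/(2\sinh\tau))$ times a function of $v$ alone. Differentiating this exponential family,
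\begin{equation}\label{eq:dK}
\nabla K_\tau g=\E[g(U')S\mid U_r],\qquad\nabla^2K_\tau g=\E\big[g(U')\big(SS^\top-\E[SS^\top\mid U_r]\big)\bigm|U_r\big].
\end{equation}
We claim that for $g\ge0$ and any fixed $D$,
\begin{equation}\label{eq:smooth}
\E\big[\|\nabla K_\tau g\|+\|\nabla^2K_\tau g\|_\F\big]\le C_D\Lambda\Big(k+\frac1\tau\Big)\E g(U')+\frac{T^{-D}}\tau\|g(U')\|_{L^2}.
\end{equation}
Choose a symmetric matrix $H=H(U_r)$ with $\|H\|_\F=1$ and $\langle H,\nabla^2K_\tau g\rangle=\|\nabla^2K_\tau g\|_\F$. Then $\E\|\nabla^2K_\tau g\|_\F=\E[g(U')Q]$, where by \eqref{eq:S}
\[
Q=\overline\xi^\top H\overline\xi-\langle H,\Sigma_r^0\rangle+2a_\tau\overline\xi^\top HW+a_\tau^2(W^\top HW-\Tr H).
\]
The vector $W$ is independent of $(H,\overline\xi)$. By \eqref{eq:local0} and Lemma~\ref{lem:facts}(ii), for any fixed $D'$ we have $|Q|\le C_{D'}\Lambda(k+1/\tau)$ outside an event of probability $T^{-D'}$. Also $\|Q\|_{L^4}\le\poly/\tau$. By H\"older's inequality, the exceptional event contributes at most $\|g(U')\|_{L^2}T^{-D'/4}\poly/\tau$. Taking $D'$ large proves the Hessian part of \eqref{eq:smooth}. The gradient part follows in the same way with $Q=v^\top S$ for a unit vector $v=v(U_r)$.

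For very small $\tau$ we use a cruder bound. Subtract the constant $g(\E[U'\mid U_r])$ from $g$ in \eqref{eq:dK}, and note that $\|U'-\E[U'\mid U_r]\|\le3\tau\|S\|$. For $g=\|\nabla f_{r+\tau}\|^2$, which is $\poly$-Lipschitz, this gives the uniform bound
\begin{equation}\label{eq:crude}
\|\nabla K_\tau g\|+\|\nabla^2K_\tau g\|_\F\le\poly\cdot\tau^{-1/2}.
\end{equation}
In particular, \eqref{eq:duhamel} may be differentiated twice under the integral.

\paragraph{Conclusion.}
Take $\tau_1=1$ and $\tau_0=2^{-j_0}$, where $j_0$ is a large constant multiple of $\Lambda$, rounded up. Use \eqref{eq:crude} for $\tau<\tau_0$. For the rest of \eqref{eq:duhamel}, use \eqref{eq:smooth} with $D$ large, together with $\E f_{r+1}\le2\eps$ and $\E f_{r+1}^2\le\E e^{f_{r+1}}\le2$. This yields
\begin{align}
\E\big[\|\nabla f_r\|+\|\nabla^2f_r\|_\F\big]&\le C\Lambda\Big(k\eps+\int_{\tau_0}^1\frac{\cI(r+\tau)}\tau\,\dd\tau\Big)+T^{-11}\nonumber\\
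&\le C\Lambda\Big(k\eps+\sum_{j=0}^{j_0}\Omega(r,2^{-j})\Big)+T^{-11},\label{eq:hess}
\end{align}
where the second line splits the integral into dyadic intervals.

Finally, $\nabla\log q_r(U_r)=-\E[Z\mid U_r]$. So $\mathcal L_rf_r(U_r)=\E[\cA F_X(Z)\mid U_r]$, where $F_x(z)=f_r(e^rx+z)$. Apply Lemma~\ref{lem:div} to each $F_x$ and average over $x\sim\mu_0$:
\[
\E|\mathcal L_rf_r|\le C\Lambda\,\E\big[\|\nabla f_r\|+\|\nabla^2f_r\|_\F\big]+T^{-11}.
\]
Together with \eqref{eq:hess}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:time}}\label{pf:time}

We approximate $J$ on $[r,r+1/M]$ by a polynomial of degree $O(\Lambda)$. Take $M_0\ge1$ from Lemma~\ref{lem:local}, with $D$ to be fixed at the end. Set $M=32M_0$ and $\sigma_0=e^{1/M}-1\le1/(16M_0)$.

Fix $(X,Z)$ and a prior $\nu\in\{\pd,\mu_0\}$. Write $\xi(x)=e^r(x-X)$ and $\chi(x)=(Z-\xi(x))^\top\xi(x)$. For $\sigma\in[0,\sigma_0]$, let $\pi_\sigma$ be the posterior under $\nu$ at level $r+\log(1+\sigma)$, given the observation $(1+\sigma)e^rX+Z$. Then
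\[
\dd\pi_\sigma=e^{\sigma\chi-\sigma^2\|\xi\|^2/2-H_\nu(\sigma)}\,\dd\pi_0,\qquad H_\nu(\sigma)\coloneqq\log\int e^{\sigma\chi-\sigma^2\|\xi\|^2/2}\,\dd\pi_0 .
\]
The number $H_\nu(\sigma)$ is the change in the log marginal density of the observation between the two levels. Hence
\begin{equation}\label{eq:JH}
J(r+\log(1+\sigma))-J(r)=\E\big[H_{\pd}(\sigma)-H_{\mu_0}(\sigma)\big].
\end{equation}

Let $G=\{x:|\chi(x)|\le2M_0,\ \|\xi(x)\|\le M_0\}$. If \eqref{eq:local} holds with $(1+\sigma)\xi(x)$ in place of $\xi$, then $\|\xi(x)\|\le M_0$ and $|\chi(x)|\le M_0+\sigma M_0^2\le2M_0$. So Lemma~\ref{lem:local} gives $\E\pi_\sigma(G^{\mathrm c})\le T^{-D}$ for each $\sigma\in[0,\sigma_0]$.

Define $\widetilde H_\nu$ like $H_\nu$, with $\pi_0(\cdot\mid G)$ in place of $\pi_0$, and put $\widetilde H_\nu=0$ if $\pi_0(G)=0$. For complex $|\sigma|\le1/(8M_0)$, the exponent has modulus at most $1/4+1/128$ on $G$, so the integral is within $0.3$ of $1$. Thus $\widetilde H_\nu$ is analytic and bounded by $1$ on that disc. By Cauchy's estimate, its Taylor polynomial of degree $\ell$ approximates it within $2^{-\ell}$ on $[0,\sigma_0]$.

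When $\pi_0(G)>0$, we have $H_\nu(\sigma)-\widetilde H_\nu(\sigma)=\log\pi_0(G)-\log\pi_\sigma(G)$. If both probabilities are at least $1/2$, this difference is at most $2\pi_0(G^{\mathrm c})+2\pi_\sigma(G^{\mathrm c})$ in absolute value. The remaining case has probability at most $4T^{-D}$, and the difference is always at most $\poly\cdot(1+\|Z\|)$. By Cauchy--Schwarz, $\E|H_\nu(\sigma)-\widetilde H_\nu(\sigma)|\le\poly\cdot T^{-D/2}$.

Take $\ell=\lceil D\Lambda\rceil$. We have found a polynomial $P$ of degree at most $\ell$, with $P(0)=0$, that approximates \eqref{eq:JH} on $[0,\sigma_0]$ within $\eta=\poly\cdot T^{-D/2}$. Because $J$ is monotone,
\[
\max_{[0,\sigma_0]}|P|\le J(r)-J(r+1/M)+\eta .
\]
For $\sigma=e^\tau-1$, convexity gives $\sigma/\sigma_0\le\tau M$. Lemma~\ref{lem:facts}(i) then yields $|P(\sigma)|\le2\ell^2\tau M\max_{[0,\sigma_0]}|P|$. Consequently
\[
\Omega(r,\tau)\le2\ell^2\,\Omega(r,1/M)+2\ell^2M\eta+2^{j_0}\eta .
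\]
For a large enough constant $D$, the last two terms total at most $T^{-10}$.

\subsection{Proof of Lemma~\ref{lem:quiet}}\label{pf:quiet}

Here $\mathcal C_t=0$ and $\mathcal L_r=\cA$. By \eqref{eq:tele} and Lemma~\ref{lem:step}, it suffices to bound $\sum_{t>n}h_t\cR(r_t)$. Write $\mathsf Dg=(\cA g,\nabla g,\nabla^2g)$, with the Euclidean norm on such triples.

Let $f=f_{r_t}=\log(1+F)$. Then $\|\nabla f\|\le\|\nabla F\|$ and $0\preceq\nabla^2f\preceq\nabla^2F$. Also $\cA f=\cA F/(1+F)-\|\nabla f\|^2$ has mean zero under $\gamma$, so $\E|\cA f|\le2\E|\cA F|$. Thus $\cR(r_t)\le4\E\|\mathsf DF\|$. In view of \eqref{eq:L}, we need to bound $\E\|\mathsf DL_v\|$, averaged over $Z$ and the code, for $v\le R/p$, where $p=1+h_{n+1}$.

Let $g_x(z)=e^{x^\top z-\|x\|^2/2}$, so that $\mathsf Dg_x=(\|x\|^2-x^\top z,\,x,\,xx^\top)g_x$. A Gaussian change of measure gives, for $\|x\|=v\le R$,
\[
\E\langle\mathsf Dg_x,\mathsf Dg_{x'}\rangle=2(s+s^2)e^s\ \text{ with }s=x^\top x',\qquad
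\big(\E\|\mathsf Dg_x\|^p\big)^{1/p}\le CR^2e^{(p-1)v^2/2}.
\]
Let $\overline L_v$ be the mean of $L_v$ over the code. The variable $s=v^2\omega_1^\top\omega_2$ is symmetric, and by Lemma~\ref{lem:facts}(iii) it is sub-Gaussian with variance proxy $v^4/d\le1$. Hence
\[
\E\|\mathsf D\overline L_v\|^2=2\E[(s+s^2)e^s]\le4\E[s^2\cosh s]\le Cv^4/d .
\]
For the fluctuation, symmetrization and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ give
\[
\E\|\mathsf D(L_v-\overline L_v)\|\le\frac2N\E\Big(\sum_j\|\mathsf Dg_{v\omega_j}\|^2\Big)^{1/2}
\le CR^2N^{\frac1p-1}e^{(p-1)v^2/2}\le CR^2e^{-\frac{(p-1)^2R^2}{2p^2}}.
\]
The last expression is at most $CR^2e^{-c\Lambda^2}$, because $R\ge T$. Finally, $h_t\lambda_t^2\le\lambda_{t-1}^2-\lambda_t^2$, so
\[
\E\sum_{t>n}h_t\cR(r_t)\le\frac{C\eps R^2}{\sqrt d}\sum_{t>n}\frac{h_t\lambda_t^2}{\lambda_n^2}+T^{-10}\le C\kappa\eps+T^{-10}.
\]

\subsection{Proof of Lemma~\ref{lem:capture}}\label{pf:capture}

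Let $z=V_n\in\mathcal G$, and label the code so that $w_1=w_{(1)}$.

\paragraph{Step $n$.}
Put $\widehat y_j=\omega_j^\top V_{n-1}$. By \eqref{eq:V} and \eqref{eq:L},
\[
\widehat y_j=y_j+\theta\Big(w_j+\frac{R'}Rw_j'+\iota_j\Big),\qquad\theta\coloneqq\frac{h\eps'R}{1+\eps'\sum_i(w_i+w_i')}.
\]
Here $\iota_j$ collects the contributions of the other codewords. Incoherence and \eqref{eq:cond} give $|\iota_j|\le2\kappa B/R\le w_\star/4$, as well as
\[
\Gamma\coloneqq\frac{R\theta w_\star}2\ge\frac{h\eps R^2w_\star}{4(1+B)}\ge\frac{A\Lambda}{4C_h}.
\]
Let $\widehat w_j=e^{R(\widehat y_j-R)}$. For $j\ne1$ we have $w_1-w_j\ge w_\star$, and $w_1'\ge w_j'$ by \eqref{eq:w}. Hence
\begin{equation}\label{eq:kick}
\widehat w_1\ge w_\star e^\Gamma,\qquad\sum_{j\ne1}\frac{\widehat w_j}{\widehat w_1}\le e^{-\Gamma}\sum_{j\ne1}\frac{w_j}{w_1}\le\frac{Be^{-\Gamma}}{w_\star}.
\end{equation}
Moreover $y_j\le R$, $\theta\le hR/2$, and each of $w_j$, $w_j'$, $|\iota_j|$ is at most $1/10$. So $\widehat y_j-R\le hR/4$ for all $j$.

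\paragraph{Step $n-1$.}
At the point $V_{n-1}$, the posterior weights of the origin, of $x_j'$ and of $x_j$ are proportional to
\[
1,\qquad\eps'\widehat w_j,\qquad\eps'\widehat w_j\,e^{hR(\widehat y_j-R)-h^2R^2/2}\le\eps'\widehat w_je^{-h^2R^2/4},
\]
respectively. Let $a=x_1'$, and let $O_t$ be the posterior odds against $a$ at level $\lambda_t$ and point $V_t$. By \eqref{eq:cond}, both $1/(\eps w_\star)$ and $B/w_\star$ are at most $R^2$. Since $hR\ge\Lambda/C_h$, we conclude from \eqref{eq:kick} that, for $A$ large,
\begin{equation}\label{eq:odds}
O_{n-1}\le3R^2e^{-\Gamma}+2R^2e^{-h^2R^2/4}\le\frac1{64\lambda_1^2T}.
\end{equation}

\paragraph{Later steps.}
Write $V_t=\lambda_ta+z_t$. Then $O_t=O(\lambda_t,z_t)$, where, summing over the atoms of $\pd$,
\[
O(\lambda,z)\coloneqq\sum_{b\ne a}\frac{\pd(\{b\})}{\pd(\{a\})}\exp\Big(\lambda z^\top(b-a)-\frac{\lambda^2}2\|b-a\|^2\Big).
\]
All the prior ratios are at least $1$. So if $O_t\le1$, every exponent is nonpositive at $(\lambda_t,z_t)$. Each exponent is concave in $\lambda$ and vanishes at $\lambda=0$, so it is nonincreasing for $\lambda\ge\lambda_t$. Therefore $O(\lambda_{t-1},z_t)\le O_t$.

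The support has diameter at most $4$, and $z_{t-1}-z_t=h_t(m_{r_t}(V_t)-\lambda_ta)$. As long as $O_t\le1$, it follows that
\[
\|z_{t-1}-z_t\|\le4\lambda_1O_t,\qquad O_{t-1}\le O_t\exp(16\lambda_1^2O_t).
\]
By \eqref{eq:odds} and induction, each step multiplies the odds by at most $e^{1/(2T)}$, and $O_t\le2O_{n-1}$ for all $t\le n-1$. Thus $\|z_1\|\le\|z_{n-1}\|+1\le2\sqrt d+2R+1\le5\sqrt d$. Since $Y_1=(\lambda_1a+z_1)/\sqrt{1+\lambda_1^2}$, we obtain $\|Y_1-a\|\le(5\sqrt d+2)/\lambda_1\le T^{-9}$.

\subsection{Proof of Lemma~\ref{lem:weights}}\label{pf:weights}

Fix a typical $z$. For $v\le R$, Lemma~\ref{lem:facts}(iii) gives $\E L_v(z)\le\exp(v^2(\|z\|^2-d)/(2d))\le e^{1/2}$. This proves the first claim.

By the same lemma, the density of $y_j$ is within absolute constant factors of $(1-y^2/\|z\|^2)^{(d-3)/2}$. For $|y|\le2R$,
\[
\frac{d-3}2\log\Big(1-\frac{y^2}{\|z\|^2}\Big)=-\frac{y^2}2+O\Big(\frac{R^2}{\kappa\sqrt d}+\frac{R^4}d\Big)=-\frac{y^2}2+O(1),
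\]
with absolute implied constants. Substitute $y=R+(\log w)/R$ and $N=e^{R^2/2}$:
\[
Ne^{-y^2/2}\,\dd y=e^{-(\log w)^2/(2R^2)}\frac{\dd w}{Rw^2}.
\]
On $[R^{-2},R^2]$ we have $|\log w|\le R$, and the second claim follows.

\section{Technical lemmas}

The first lemma is an $L^1$ version, with a logarithmic loss, of one half of Meyer's inequalities \citep[Section~1.5]{nualart}.

\begin{lemma}\label{lem:div}
Let $F$ be smooth, with $\|\nabla F\|$, $\|\nabla^2F\|_\F$ and $\|\nabla\Delta F\|$ bounded by $L$. For $0<\tau_0\le1/2$, with expectations under $\gamma$ and an absolute constant $C$,
\[
\E|\cA F|\le C\log(1/\tau_0)\,\E\big[\|\nabla F\|+\|\nabla^2F\|_\F\big]+CL\sqrt{d\tau_0}.
\]
\end{lemma}

\begin{proof}
Let $P_\tau=e^{\tau\cA}$ and $G=\cA F$. For independent $Z,W\sim\gamma$, the point $Z\cos\theta+W\sin\theta$ and its derivative in $\theta$ are independent standard Gaussian vectors. Integrating along this path until $\cos\theta=e^{-\tau_0}$ gives
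\[
\E|G-P_{\tau_0}G|\le3\sqrt{\tau_0}\,\E\|\nabla G\|\le CL\sqrt{d\tau_0}.
\]
Let $\psi$ be the sign of $P_{\tau_0}G$, and let $\psi_\tau=P_\tau\psi$. By Mehler's formula, $\nabla\psi_\tau=a_\tau\E[\psi W]$ and $\nabla^2\psi_\tau=a_\tau^2\E[\psi(WW^\top-I)]$, where $\psi$ is evaluated at $e^{-\tau}z+\sqrt{1-e^{-2\tau}}W$. Cauchy--Schwarz gives $\|\nabla\psi_\tau\|\le a_\tau$ and $\|\nabla^2\psi_\tau\|_\F\le\sqrt2a_\tau^2$. Both are at most $1/\tau$ for $\tau\le1$. By the symmetry of $P_\tau$ and Gaussian integration by parts,
\begin{align*}
\E|P_{\tau_0}G|=\E[\psi_{\tau_0}\cA F]&=\E[\psi_1\cA F]-\int_{\tau_0}^1\E[\cA\psi_\tau\,\cA F]\,\dd\tau\\
&=-\E[\nabla\psi_1^\top\nabla F]-\int_{\tau_0}^1\E\big[\nabla\psi_\tau^\top\nabla F+\langle\nabla^2\psi_\tau,\nabla^2F\rangle\big]\,\dd\tau .
\end{align*}
Inserting the bounds on $\psi_\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:facts}
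The following classical facts hold.
\begin{enumerate}
\item[(i)] A real polynomial $P$ of degree at most $\ell$ satisfies $\max_{[0,a]}|P'|\le(2\ell^2/a)\max_{[0,a]}|P|$.
\item[(ii)] If $W\sim\gamma$, $H$ is symmetric and $x\ge1$, then $\PP(|W^\top HW-\Tr H|>Cx\|H\|_\F)\le2e^{-x}$ for an absolute constant $C$.
\item[(iii)] Let $Y$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^d$, $d\ge3$. Its density is $c(d)(1-y^2)^{(d-3)/2}$ with $c(d)\asymp\sqrt d$. Moreover $\E e^{\theta Y}\le e^{\theta^2/(2d)}$, and hence $\PP(|Y|>\rho)\le2e^{-d\rho^2/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Markov's inequality for polynomials \citep[Section~5.1]{be}. Part (ii) follows from the Hanson--Wright inequality \citep[Theorem~6.2.1]{versh}. In (iii), the density is the standard spherical marginal. The bound on $\E e^{\theta Y}$ follows from $\E Y^{2j}=(2j-1)!!/\prod_{i<j}(d+2i)\le(2j-1)!!/d^j$.
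\end{proof}

\end{document}
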